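# Recovering the Distribution of DEA Errors from Super-Efficiency Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference with data envelopment analysis (DEA) usually rests on limit laws or bootstraps that require a smooth, curved frontier. This paper shows that the distribution across firms of the unobserved leave-one-out DEA errors can be estimated directly from super-efficiency scores. A finite-sample bound is proved for every convex technology and every configuration of input mixes and outputs. It requires independent inefficiencies whose densities are bounded, and are positive and nearly constant close to the frontier, and it requires that large errors be rare. For errors of size $t$ among $k$ firms, its leading term is $(kt)^{-1/3}$. With at least four inputs, this order is minimax over arbitrary configurations. For randomly sampled firms in an interior region, the other terms are negligible in every dimension $d$ if the inefficiency density has $d$ derivatives, even when it depends on input mixes and outputs. The resulting confidence intervals asymptotically cover at least the nominal share of these firms, for any convex technology. If the frontier is smooth with positive curvature, the share tends to the nominal level, and any shortfall is at most of order $n^{-(d-1)/(3(d+1))}$, up to logarithms. This rate improves with the dimension. A local version consistently estimates the limit law of Kneip, Simar and Wilson without resampling.

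**Key Words:** data envelopment analysis, frontier, super-efficiency, deconvolution, average coverage.

## 1 Introduction

Data envelopment analysis (DEA) scores a firm against the convex, freely disposable hull of a sample. The hull lies inside the true production set, so scores are too favorable, and inference amounts to learning the distribution of this error. Gijbels et al. (1999) found its limit for one input and one output. Kneip, Simar and Wilson (2006; hereafter KSW) found the limit for $p$ inputs and $q$ outputs, and proved that two bootstraps reproduce it. Other work simulates limit laws with estimated parameters (Jeong and Park, 2006; Park et al., 2010), simplifies the bootstrap (Kneip et al., 2011), selects the subsample size (Simar and Wilson, 2011), or treats mean efficiency (Kneip et al., 2015). Simar and Wilson (2026) give a survey.

These methods are justified asymptotically, under smoothness and curvature conditions that exclude kinks and flat pieces. Their error bounds also deteriorate with the dimension $d=p+q$. The remainder terms that KSW balance to choose their bandwidth have relative order $n^{-2/(3(d+1))}$, apart from a logarithm. One might conclude that the curse of dimensionality afflicts the assessment of the DEA error even more than it afflicts DEA.

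This paper shows that the error distribution can instead be read from the data. Let $U_i$ be the true logarithmic inefficiency of firm $i$, and let $T_i$ be the logarithmic error made when the firm is scored against all other firms. Neither is observed. Their difference $R_i=U_i-T_i$ is observed, being minus the logarithm of the super-efficiency score of Andersen and Petersen (1993). Moreover, $T_i$ does not depend on $U_i$. If the density of $U_i$ equals a constant $f_0$ over the relevant range, then, given the other firms, $R_i$ has density

$$f_0\,1\{T_i\ge t\}\ \text{ at } -t<0,\qquad f_0\ \text{ at small positive values.}$$

The ratio of the two sides of a histogram of the $R_i$ therefore estimates the share of firms whose error exceeds $t$. Neither the shape of the frontier nor the convergence rate of DEA enters.

Theorem 1 turns this observation into a finite-sample bound for every convex technology and every *design*, meaning the list of input mixes and outputs. It requires independent inefficiencies with bounded densities that are positive and nearly constant near zero, and a small share of large errors. Variation in the densities is corrected by solving one linear system. Theorem 2 shows that, for randomly sampled firms in the interior of the design, $d$ derivatives of the inefficiency density make the remainder negligible. No derivative of the frontier is needed. Theorem 3 shows that the resulting cube-root rate is minimax over arbitrary designs when $p\ge4$.

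Theorem 4 gives intervals for a whole group of firms from a single calculation. In the settings of Theorem 2, the share of firms actually covered is asymptotically at least nominal. Under the curvature condition used by KSW it is asymptotically exact. In the smooth interior setting, the shortfall is then at most of order $n^{-(d-1)/(3(d+1))}\log^{3/2}n$, an exponent that rises to $1/3$ with $d$. This is coverage across firms, as in Nychka (1988) and Armstrong et al. (2022), and it is weaker than coverage at each fixed point. Theorem 5 obtains pointwise coverage too, at points where the frontier is smooth and curved.

The closest earlier idea is Efron's (1965) identity between the number of vertices of a random hull and the mass that the hull misses. Baldin and Reiß (2016), Reiß and Selk (2017), and Last and Molchanov (2022, 2026) develop such identities and use them to estimate integrals over the missed region. In the present setting these correspond to mean errors, whereas our target is the whole distribution. Bădin and Simar (2009) use leave-one-out estimates to correct the bias of an envelopment estimator. The inversion below is that of one-sided deconvolution (van Es et al., 1998; Groeneboom and Jongbloed, 2003), although here the kernel is unknown and the hidden variables are dependent. The variance bound adapts an argument of Rogers and Wagner (1978) and Devroye and Wagner (1979).

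Section 2 sets out the model. Section 3 treats estimation of the error distribution, Section 4 treats confidence intervals, and Section 5 concludes. Longer proofs are collected in the appendix.

## 2 A Statistical Model for Leave-One-Out DEA

Let $\Psi\subset\mathbb R_+^{p+q}$ be the set of feasible input-output pairs, where $p,q\ge1$.

**Assumption 1.** *$\Psi$ is closed and convex. If $(x,y)\in\Psi$, $\tilde x\ge x$ and $0\le\tilde y\le y$, then $(\tilde x,\tilde y)\in\Psi$.*

Input efficiency is $\theta(x,y)=\inf\{a>0\mid(ax,y)\in\Psi\}$. The *design value* of $(x,y)$ is $z=(\mu,y)$, where $\mu=x/\sum_jx_j$ is the input mix. Dropping one share, we regard $z$ as a point of $\mathbb R^{d-1}$. When $0<\theta(\mu,y)<\infty$, the *frontier point* of $z$ is $(x^\partial(z),y)$, where $x^\partial(z)=\theta(\mu,y)\mu$.

**Assumption 2.** *Each of the design values $Z_1,\dots,Z_n$ has a frontier point, and the observed inputs are $X_i=e^{U_i}x^\partial(Z_i)$. Given the design, the $U_i$ are independent, with densities $f_i$ on $[0,\infty)$.*

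Thus $\theta_i=\theta(X_i,Y_i)=e^{-U_i}$. Probabilities are conditional on the design unless Assumption 3 or 4 below is in force.

For a reference set $J\subset\{1,\dots,n\}$, the DEA estimator under variable returns to scale is

$$\hat\theta_J(x,y)=\min\Big\{a\ge0\ \Big|\ ax\ge\sum_{j\in J}\lambda_jX_j,\ y\le\sum_{j\in J}\lambda_jY_j,\ \sum_{j\in J}\lambda_j=1,\ \lambda_j\ge0\Big\},\tag{2.1}$$

with value $\infty$ if the program is infeasible. For $i\notin J$, put $T_i(J)=\log\hat\theta_J(x^\partial(Z_i),Y_i)$. When $J$ consists of all firms except $i$, write $T_i=T_i(J)$ and $\hat\theta_{(i)}=\hat\theta_J(X_i,Y_i)$. Homogeneity of (2.1) in $x$ gives

$$T_i=\log(\hat\theta_{(i)}/\theta_i),\qquad R_i:=-\log\hat\theta_{(i)}=U_i-T_i.\tag{2.2}$$

The ordinary DEA score of firm $i$ is $\min(1,\hat\theta_{(i)})$.

**Lemma 1.** *Under Assumptions 1–2, $T_i(J)\in[0,\infty]$ depends only on the design and $(U_j)_{j\in J}$. There is a set $B_i(J)\subset J$ of at most $d$ firms such that $T_i(J')=T_i(J)$ whenever $B_i(J)\subset J'\subset J$.*

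**Proof.** The estimated production set is contained in $\Psi$, so $T_i(J)\ge0$. If the program is infeasible, take $B_i(J)=\emptyset$. Otherwise, adding slacks gives a program with $d+1$ equality constraints. It has an optimal solution with at most $d+1$ positive variables, one of which is $a\ge1$. Let $B_i(J)$ index the positive $\lambda_j$. ■

Let $W$ be a group of $k\ge3$ firms selected on the basis of the design; it may be the whole sample. All $n$ firms remain available as references. Sums over $i$ run over $W$. The object to be estimated is the realized distribution of the errors,

$$S(t)=\frac1k\sum_i1\{T_i>t\}.\tag{2.3}$$

Asymptotic statements use one of two sampling models. The second lets inefficiency depend on the design value.

**Assumption 3.** *The pairs $(Z_i,U_i)$ are iid, and $Z_i$ has a Lebesgue density. $U_i$ is independent of $Z_i$ and has a bounded density $f$ that is continuous and positive at $0$.*

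**Assumption 4.** *The pairs $(Z_i,U_i)$ are iid. There is an open set $O$ of design values, each having a frontier point with positive coordinates, on which $Z_i$ has a continuous, positive density. The conditional density $f(u\mid z)$ is bounded on $[0,\infty)\times O$, and is continuous and positive on $[0,u_0]\times O$ for some $u_0>0$.*

Call a design value $z$ *regular* if three conditions hold: its frontier point has positive coordinates; near that point $\partial\Psi$ is a $C^2$ surface with positive definite second fundamental form; and $(Z_i,U_i)$ has a continuous, positive density near $(z,0)$ within $\{u\ge0\}$. The curvature condition is the one in Lemma 1(b) of KSW. Regularity is used only in Theorems 4(c) and 5.

## 3 Estimating the Distribution of DEA Errors

### 3.1 The Estimator

Fix an integer $m\ge1$ and a range $\delta\in(0,1]$. Choose vectors $b_i\in\mathbb R^\kappa$, computed from the design, with $k^{-1}\sum_ib_ib_i^T=I_\kappa$. They will describe how the inefficiency density varies across firms. Put $\Lambda=\max_i\|b_i\|^2$, so that $\Lambda\ge\kappa$.

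Define $\varphi=(\varphi_0,\dots,\varphi_{m-1})^T$ by $\varphi(v)=0$ for $v<0$ and

$$\varphi_\nu(v)=\min(v/\delta,\ m+1)^\nu\quad\text{for }0\le v\le\infty,$$

with $0^0=1$. For $r<r'$, let

$$D_i(r,r')=\frac{\varphi(r'-R_i)-\varphi(r-R_i)}{r'-r}.$$

**Algorithm #1:**

[1] Solve the leave-one-out programs to obtain $R_i$ for $i\in W$.

[2] Let $\hat a\in\mathbb R^{m\kappa}$ solve the linear system

$$\frac1k\sum_ib_i\Big\{\big[D_i((l-1)\delta,l\delta)\otimes b_i\big]^Ta-1\Big\}=0,\qquad l=1,\dots,m.\tag{3.1}$$

Set $\hat a=0$ if the system is singular.

[3] Let $t_j=j^3/k$ for $j\ge0$. For each $j$ with $t_{j+1}\le\delta$, compute

$$\hat S_j=\frac1k\sum_i\big[D_i(-t_{j+1},-t_j)\otimes b_i\big]^T\hat a,$$

and truncate the result to $[0,1]$.

[4] Set $\hat S(t)=\hat S_j$ on $[t_j,t_{j+1})$, and $\hat S(t)=0$ beyond the last such interval.

For $m=\kappa=1$ and $b_i=1$, this is the ratio of counts described in Section 1. Before truncation,

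$$\hat S_j=\frac{\delta}{t_{j+1}-t_j}\cdot\frac{\#\{i\in W\mid t_j\le\log\hat\theta_{(i)}<t_{j+1}\}}{\#\{i\in W\mid-\delta\le\log\hat\theta_{(i)}<0\}}.\tag{3.2}$$

To explain the general case, define the vector

$$g_i(w)=\int_{[0,w]}f_i(w-v)\,d\varphi(v)\quad\text{for }0\le w<\infty,$$

with $g_i(w)=0$ for $w<0$ and for $w=\infty$. Its first component is $f_i(w)$.

**Lemma 2.** *Under Assumptions 1–2,*

$$\bar D_i(r,r'):=E\big[D_i(r,r')\mid(U_j)_{j\ne i}\big]=\frac1{r'-r}\int_r^{r'}g_i(T_i+u)\,du.$$

**Proof.** By Lemma 1, the conditioning fixes $T_i$ and leaves $U_i$ with density $f_i$. If $T_i=\infty$, both sides vanish. Otherwise Fubini's theorem gives $\int\varphi(r+T_i-u)f_i(u)\,du=\int_{-\infty}^{r+T_i}g_i(w)\,dw$. ■

Suppose that $[g_i(w)\otimes b_i]^Ta$ is close to one for small $w\ge0$. Then $[\bar D_i\otimes b_i]^Ta$ is close to the average of $1\{T_i\ge-u\}$ over $u\in(r,r')$. On the positive axis this average is known to equal one, which determines $a$ in step [2]. On the negative axis it is the quantity sought in step [3]. The quality of the approximation is measured by

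$$\omega=\min_a\ \max_{i\in W}\ \sup_{0\le w\le(m+1)\delta}\big|[g_i(w)\otimes b_i]^Ta-1\big|.\tag{3.3}$$

### 3.2 Accuracy

Write $d_k=d\log^3k$. For a number $\pi_0\ge0$, intended as a bound on the share of errors larger than $\delta$, put

$$\gamma=\omega+\sqrt\Lambda\,\Big(\pi_0+\sqrt{d_k/(k\delta)}\Big).$$

**Theorem 1.** *For every $m\ge1$ and $L\ge1$ there are constants $c\in(0,1)$ and $C\ge1$, depending only on $m$ and $L$, with the following property. Let Assumptions 1–2 hold, let $\Lambda\gamma\le c$, and suppose that for all $i\in W$,*

$$f_i\le L,\qquad f_i(0)\ge1/L,\qquad|f_i(u)-f_i(0)|\le c\ \text{ for }0\le u\le(m+1)\delta.\tag{3.4}$$

*(a) With probability at least $1-k^{-1}-\mathrm{Prob}(S(\delta)>\pi_0)$, we have $S(\delta)\le\pi_0$ and, for all $j$ with $t_{j+1}\le\delta$,*

$$S(t_{j+1})-\varepsilon_j\le\hat S_j\le S(t_j)+\varepsilon_j,\qquad\varepsilon_j:=C\Big(\frac{\sqrt{d_k}}{j+1}+\gamma\Big).\tag{3.5}$$

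*(b) For every $0<\rho\le\delta/8$,*

$$E\,\frac1\rho\int_0^\rho|\hat S(t)-S(t)|\,dt\le C\Big(\frac{\sqrt d}{(k\rho)^{1/3}}+\gamma\Big)+\mathrm{Prob}(S(\delta)>\pi_0).\tag{3.6}$$

The proofs of the theorems in this section appear in the appendix.

Since $j=(kt_j)^{1/3}$, accuracy at level $t$ is governed by $kt$. Up to a constant, this is the expected number of firms in the group within $t$ of the frontier. The estimator does not use $\rho$, so the scale of the DEA errors need not be known.

The next result controls the remaining terms, still without conditions on the shape of the convex frontier.

**Theorem 2.** *Let Assumptions 1–2 hold, with a fixed data-generating process and $n\to\infty$.*

*(a) Under Assumption 3, let $W$ be the whole sample and use (3.2) with $\delta=1/\log n$. Then $\pi_0$ can be chosen so that the hypotheses of Theorem 1 hold for large $n$, $\gamma\to0$, and $\mathrm{Prob}(S(\delta)>\pi_0)\to0$.*

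*(b) Under Assumption 4, suppose that $f$ is $d$ times continuously differentiable on $[0,u_0]\times O$. Let $W=\{i\mid Z_i\in Q\}$ for a closed cube $Q\subset O$. Take $m=d$ and $\delta=n^{-1/(3d)}$. Divide $Q$ into $\lceil1/\delta\rceil^{d-1}$ equal subcubes, and obtain the $b_i$ by orthonormalizing over $W$ the piecewise polynomials of degree less than $d$. Then, with probability $1-O(1/n)$, the conclusions of Theorem 1(a) hold with $\pi_0=0$ and $\gamma=O(n^{-1/3}\log^{3/2}n)$. Moreover, uniformly in $0<\rho\le\delta/8$,*

$$E\,\frac1\rho\int_0^\rho|\hat S(t)-S(t)|\,dt=O\big((n\rho)^{-1/3}\big).$$

The cube root cannot be improved at the level of generality of Theorem 1. Let $W$ be the whole sample, and let the $U_i$ be standard exponential. Let $\mathcal M(n,\rho)$ be the class of technologies and designs that satisfy Assumptions 1–2 and

$$\mathrm{Prob}\big(\max_iT_i>2\rho\big)\le(n\rho)^{-1/3}.$$

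**Theorem 3.** *Let $p\ge4$. There are positive constants $c_1,c_2,C_1,C_2$, depending only on $d$, such that for $C_1/n\le\rho\le c_1$,*

$$\frac{c_2}{(n\rho)^{1/3}}\le\inf_{\tilde S}\ \sup_{\mathcal M(n,\rho)}E\,\frac1\rho\int_0^\rho|\tilde S(t)-S(t)|\,dt\le\frac{C_2}{(n\rho)^{1/3}}.$$

*The infimum is over all estimators, including those that know the inefficiency density. Algorithm #1 attains the upper bound.*

In particular, no resampling scheme has a better worst-case rate on this class.

## 4 Confidence Intervals without Resampling

### 4.1 Intervals for All Firms in a Group

By (2.2), quantiles of $S$ translate into intervals for the $\theta_i$. Fix $\alpha\in(0,1)$.

**Algorithm #2:**

[1] Run Algorithm #1 and put $j_0=\lceil\log^2k\rceil$. For $\beta\in(0,1)$, let $j(\beta)$ be the largest element of $\{j_0\}\cup\{j\mid t_{j+1}\le\delta,\ \hat S_j>\beta\}$.

[2] Let $j_1=j(1-\alpha/2)$ and $j_2=j(\alpha/2)$. Set $\bar t=t_{j_2+2}$. Set $\underline t=t_{j_1}$ if $j_1>j_0$, and $\underline t=0$ otherwise.

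[3] For each $i\in W$, report $[\hat\theta_{(i)}e^{-\bar t},\ \hat\theta_{(i)}e^{-\underline t}]$.

A firm whose program is infeasible counts as not covered. The share of firms covered is therefore

$$\mathcal C=\frac1k\sum_i1\{\underline t\le T_i\le\bar t\}.$$

**Theorem 4.** *(a) Under the hypotheses of Theorem 1, and on the event in its part (a), every $\beta\in(0,1)$ satisfies*

$$S(t_{j(\beta)+2})\le\beta+\varepsilon_{j(\beta)},\qquad\text{and}\qquad S(t_{j(\beta)})\ge\beta-\varepsilon_{j(\beta)}\ \text{ if }j(\beta)>j_0.\tag{4.1}$$

*Consequently $\mathcal C\ge1-\alpha-2\varepsilon_{j_1}$.*

*(b) In either setting of Theorem 2, $\mathcal C\ge1-\alpha-o_p(1)$.*

*(c) Suppose in addition that almost every design value in the region defining $W$ is regular, with respect to the law of $Z_i$. Then $\mathcal C\to1-\alpha$ in probability. In the setting of Theorem 2(b), there is a constant $C$ such that, with probability tending to one,*

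$$\mathcal C\ge1-\alpha-C\,n^{-\frac{d-1}{3(d+1)}}\log^{3/2}n.\tag{4.2}$$

**Proof of (a) and (b).** Write $j=j(\beta)$. If $t_{j+2}\le\delta$, then $\hat S_{j+1}\le\beta$, and (3.5) gives the first inequality. Otherwise $S(t_{j+2})\le S(\delta)\le\pi_0\le\varepsilon_j$. If $j>j_0$, then $\hat S_j>\beta$, and (3.5) gives the second inequality.

Since $j_2\ge j_1$, the share of firms missed on each side is at most $\alpha/2+\varepsilon_{j_1}$. Part (b) follows from Theorem 2 and $\varepsilon_{j_1}\le\varepsilon_{j_0}\le C(\sqrt{d/\log k}+\gamma)$. ■

Part (c) is proved in the appendix. The second inequality in (4.1) shows that coverage is not bought with excess length. Either $\bar t$ has its minimum value, of order $\log^6k/k$, or moving it in by a factor $(1+2/j_2)^{-3}$ would miss a share of at least $\alpha/2-\varepsilon_{j_2}$ on that side.

### 4.2 An Interval at a Fixed Point

Let $\tau=n^{-2/(d+1)}$, and let $\hat\theta$ denote (2.1) with the full sample as reference set. If $(x,y)$ has a regular design value $z$, then $\tau^{-1}(\hat\theta(x,y)/\theta(x,y)-1)$ has a limiting distribution function $F_z$. This is the law studied in Theorem 2 of KSW. It can be estimated by applying (3.2) to neighboring firms.

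**Theorem 5.** *Let Assumptions 1, 2 and 4 hold, and let $(x,y)$ have a regular design value $z\in O$. Let $W=\{i\mid\|Z_i-z\|\le h_n\}$, where $h_n\to0$ and $h_n\ge n^{-a}$ for some $a<1/(d+1)$. Use (3.2) with $\delta=1/\log n$. Then $1-\hat S(\tau s)\to F_z(s)$ in probability for every $s>0$, and*

$$\mathrm{Prob}\Big(\hat\theta(x,y)e^{-\bar t}\le\theta(x,y)\le\hat\theta(x,y)e^{-\underline t}\Big)\to1-\alpha.$$

The appendix contains the proof.

## 5 Conclusions

The amounts by which efficient firms stand out from the hull of the others reveal the distribution of the distances between that hull and the true frontier. Under the stated conditions on the inefficiency density, this distribution can be recovered without a limit law, a known convergence rate, or an estimate of curvature. Theorems 1 and 4(a) use the hull only through (2.2) and Lemma 1. They therefore hold also for the conical hull under constant returns, and for the free disposal hull without convexity.

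The curse of dimensionality remains in the width of the intervals, and in the constants of Theorem 2(b), but it is absent from the exponent in (4.2). That rate is proved only for an interior region. For the whole sample, Theorem 2(a) gives consistency without a rate. The lower bound uses discrete designs, and faster rates may be possible for smooth designs and frontiers. No Monte Carlo evidence is offered, so performance at small sample sizes remains to be examined.

## A Appendix

The first lemma is a tool for handling the dependence among the $R_i$. Part (a) follows Rogers and Wagner (1978). Part (b) uses random deletion in the manner of Clarkson and Shor (1989).

**Lemma A1.** *Let Assumptions 1–2 hold. For $i\in W$, let $\psi_i$ be measurable with $|\psi_i|\le H$. Suppose that $\int\psi_i(u,t)f_i(u)\,du=0$ and $\int\psi_i(u,t)^2f_i(u)\,du\le\sigma_i^2$ for all $t\in[0,\infty]$. Put $\Delta=\sum_i\psi_i(U_i,T_i)$, $\sigma^2=\sum_i\sigma_i^2$ and $K=16d\lceil\log_2k\rceil^2$. Then*

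*(a) $E\Delta^2\le(4d+1)\sigma^2$;*

*(b) $\mathrm{Prob}(|\Delta|>2\sigma\sqrt{Kx}+3HKx)\le2e^{-x}$ for $x\ge1$.*

**Proof:** (a) Let $\xi_i=\psi_i(U_i,T_i)$. Let $T_i^j$ and $\xi_i^j$ be the values obtained when firm $j$ is also removed. Integrating first over $U_j$ or $U_i$ shows that $\xi_i^j\xi_j$, $\xi_i\xi_j^i$ and $\xi_i^j\xi_j^i$ have mean zero. Hence, for $i\ne j$,

$$E\xi_i\xi_j=E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\le\tfrac12E(\xi_i-\xi_i^j)^2+\tfrac12E(\xi_j-\xi_j^i)^2.$$

Integration over $U_i$ gives $E(\xi_i-\xi_i^j)^2\le4\sigma_i^2\,\mathrm{Prob}(T_i^j\ne T_i)$. By Lemma 1, at most $d$ indices $j$ have $T_i^j\ne T_i$. Summing proves (a).

(b) Hold $U=(U_1,\dots,U_n)$ fixed. Form $J_i(s)$ by deleting each firm $j\ne i$ independently with probability $s$, and let $P_i(s)$ be the expectation of $\psi_i(U_i,T_i(J_i(s)))$ over the deletions. Each $P_i$ is a polynomial, and $\Delta=\sum_iP_i(0)$.

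The value $T_i(J_i(s))$ can be found by a search. Start with $J$ equal to all firms but $i$, and inspect in order the members of $B_i(J)$ not yet inspected. On finding a deleted firm, remove it from $J$ and repeat. If none is deleted, stop; Lemma 1 gives $T_i(J_i(s))=T_i(J)$.

At most $d^h$ outcomes of the search find exactly $h$ deletions. Each has probability $s^h(1-s)^{h'}$ with $h'\le d(h+1)$. Thus, for complex $|s|\le1/(8d)$,

$$|P_i(s)|\le H\sum_{h\ge0}8^{-h}e^{(h+1)/8}\le2H.$$

Put $s_0=1/(16d)$ and $M=\lceil\log_2k\rceil$. By Cauchy's estimates, $P_i$ differs on $[0,s_0]$ from its Taylor polynomial of degree $M-1$ by at most $4H2^{-M}\le4H/k$.

With $\mathcal L_h$ denoting the Legendre polynomials, define

$$w(s)=s_0^{-1}\sum_{h<M}(2h+1)\mathcal L_h(1-2s/s_0)\ \text{ on }[0,s_0],$$

and $w=0$ elsewhere. Then $\int wP=P(0)$ for polynomials of degree less than $M$. Also $|w|\le K$, $\int w^2=K$ and $\int|w|\le M$. Consequently $\Delta'=\sum_i\int wP_i$ satisfies $|\Delta-\Delta'|\le4HM\le HK$.

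Let $V_1,\dots,V_n$ be iid uniform on $[0,1]$, independent of $U$, and set

$$\Delta''=\sum_iw(V_i)\,\psi_i\big(U_i,T_i(\{j\mid V_j>V_i\})\big).$$

Then $E(\Delta''\mid U)=\Delta'$. Given $V$, the terms are martingale differences when taken in decreasing order of $V_i$. For $|\lambda|\le1/(HK)$, Jensen's inequality and the bound $e^u\le1+u+u^2$ on $[-1,1]$ give

$$Ee^{\lambda\Delta'}\le Ee^{\lambda\Delta''}\le E\prod_i\big(1+\lambda^2w(V_i)^2\sigma_i^2\big)\le e^{\lambda^2K\sigma^2}.$$

Markov's inequality with $|\lambda|=\min\{\sqrt{x/(K\sigma^2)},1/(HK)\}$ shows that $|\Delta'|$ exceeds $2\sigma\sqrt{Kx}+2HKx$ with probability at most $2e^{-x}$. ■

**Proof of Theorem 1:** Constants $C$ depend only on $m$ and $L$, and $c$ is chosen small relative to them. Orthonormality and the Cauchy–Schwarz inequality give, for scalars $e_i$ and $m\times m$ matrices $E_i$,

$$\Big\|\frac1k\sum_ie_ib_i\Big\|\le\max_i|e_i|,\qquad\Big\|\frac1k\sum_iE_i\otimes b_ib_i^T\Big\|\le\max_i\|E_i\|.\tag{A.1}$$

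By (3.4), $\|g_i\|\le C$ everywhere, and

$$|g_{i\nu}(w)-f_i(0)(w/\delta)^\nu|\le Cc\quad\text{for }0\le w\le(m+1)\delta.\tag{A.2}$$

Let $a^*$ attain (3.3), and put $a_i^*=(I_m\otimes b_i^T)a^*$. Then $|g_i(w)^Ta_i^*-1|\le\omega\le1$ on this range. Since all norms on polynomials of degree less than $m$ are equivalent, (A.2) yields $\|a_i^*\|\le C$ when $c$ is small.

*Step 1: stochastic terms.* Consider an interval $(r,r')$ of length $\eta$, and write $\tilde D_i=D_i-\bar D_i$. Each component of $D_i$ lies in $[0,C/\eta]$ and has conditional mean at most $C$, whatever the value of $T_i$. Its conditional variance is thus at most $C/\eta$. For nonrandom weights $w_i$, Lemma A1(b) gives

$$\Big|\frac1k\sum_iw_i\tilde D_{i\nu}\Big|\le C\Big(\frac1k\sum_iw_i^2\Big)^{1/2}\sqrt{\frac{d_k}{k\eta}}+C\max_i|w_i|\,\frac{d_k}{k\eta}.\tag{A.3}$$

We use (A.3) for at most $Ck^2$ choices of weights, component and interval, since $\kappa\le k$ and there are at most $k$ grid intervals. Taking $x=C\log k$ in the lemma makes all of them hold with probability at least $1-1/k$. Let $\mathcal E$ be the event that they hold and that $S(\delta)\le\pi_0$.

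*Step 2: the linear system.* Write $D_{i,l}=D_i((l-1)\delta,l\delta)$, and let $G_i$ be the matrix with rows $D_{i,l}^T$. The matrix of (3.1) is $\hat M=k^{-1}\sum_iG_i\otimes b_ib_i^T$. Define

$$G(x)_{l\nu}=\int_{l-1}^l(x+u)^\nu du,\qquad x_i=\min(T_i/\delta,1),\qquad M_0=\frac1k\sum_if_i(0)G(x_i)\otimes b_ib_i^T.$$

The matrix $G(0)$ is invertible, because a polynomial of degree less than $m$ whose integrals over $m$ disjoint intervals vanish is zero. By the binomial theorem, $G(x)=G(0)N(x)$ with $N(x)$ upper triangular and with unit diagonal. Hence $(G(0)^{-1}\otimes I_\kappa)M_0$ is block upper triangular. Its diagonal blocks equal $k^{-1}\sum_if_i(0)b_ib_i^T$, whose eigenvalues are at least $1/L$. Its other blocks are bounded by (A.1). Therefore $\|M_0^{-1}\|\le C$.

Put $v=\sqrt{d_k/(k\delta)}$, so that $\Lambda v\le c$ and $\Lambda\pi_0\le c$. Let $\bar M$ be $\hat M$ with each $D_{i,l}$ replaced by $\bar D_{i,l}$. On $\mathcal E$, summing the squares of (A.3) over the entries gives

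$$\|\hat M-\bar M\|\le C(\Lambda v+\Lambda^2v^2)\le Cc.$$

By Lemma 2, (A.1) and (A.2), firms with $T_i\le\delta$ contribute at most $Cc$ to $\|\bar M-M_0\|$. The others contribute at most $C\Lambda\pi_0\le Cc$. For small $c$, it follows that $\hat M$ is invertible and $\|\hat M^{-1}\|\le C$.

The $l$th block of $\hat M(a^*-\hat a)$ is

$$\frac1k\sum_ib_i(\bar D_{i,l}^Ta_i^*-1)+\frac1k\sum_ib_i\tilde D_{i,l}^Ta_i^*.$$

The same division of firms bounds the first term by $\omega+C\sqrt\Lambda\,\pi_0$. By (A.3), the second is at most $C(\sqrt\Lambda\,v+\Lambda v^2)\le C\sqrt\Lambda\,v$. Thus $\|\hat a-a^*\|\le C\gamma$ on $\mathcal E$.

*Step 3: the estimator.* Now let $D_i=D_i(-t_{j+1},-t_j)$ and $\eta_j=t_{j+1}-t_j$. Note that $(j+1)^2\le k\eta_j\le3(j+1)^2$. Let $\bar S_j$ be the average of $S$ over $[t_j,t_{j+1}]$.

If $T_i\le\delta$ and $u\ge0$, then $g_i(T_i-u)^Ta_i^*$ is within $\omega$ of $1\{T_i\ge u\}$. For the other firms it is bounded. So on $\mathcal E$, Lemma 2 gives

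$$\Big|\frac1k\sum_i\bar D_i^Ta_i^*-\bar S_j\Big|\le\omega+C\pi_0.$$

By (A.1), $\|k^{-1}\sum_i\bar D_i\otimes b_i\|\le C$. Truncation can only reduce the error, so on $\mathcal E$,

$$|\hat S_j-\bar S_j|\le C\gamma+\Big|\frac1k\sum_i\tilde D_i^Ta_i^*\Big|+C\gamma\Big\|\frac1k\sum_i\tilde D_i\otimes b_i\Big\|.\tag{A.4}$$

If $k\eta_j\ge d_k$, then (A.3) bounds the last two terms by $C(1+\gamma\Lambda)\sqrt{d_k/(k\eta_j)}$. If $k\eta_j<d_k$, then $\varepsilon_j\ge1$ and (3.5) is trivial. Since $S(t_{j+1})\le\bar S_j\le S(t_j)$, part (a) follows.

For (b), we may assume $k\rho\ge1$. By Lemma A1(a), the last two terms of (A.4) have expectation at most

$$C(1+\gamma\sqrt\kappa)\sqrt{d/(k\eta_j)}\le C\sqrt d/(j+1).$$

Let $h=\lceil(k\rho)^{1/3}\rceil$, so that $\rho\le t_h\le8\rho\le\delta$. Then $\sum_{j<h}\eta_j/(j+1)\le3h^2/k$. Monotonicity of $S$ also gives

$$\sum_{j<h}\int_{t_j}^{t_{j+1}}|S-\bar S_j|\le\max_{j<h}\eta_j\le3h^2/k.$$

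Finally, $h^2/k\le4\rho(k\rho)^{-1/3}$, and the loss is at most one off $\mathcal E$. This proves (3.6). ■

**Lemma A2.** *Let Assumptions 1–2 hold. Suppose that $z=(\mu,y)$ has a frontier point, that $\mu$ has positive coordinates, and that some output vector exceeding $y$ in every coordinate can be produced. Then there is $c_z>0$ with the following property for $0<t\le1$. If $Z_i=z$, and another firm has inefficiency at most $t/3$ and design value in*

$$\mathcal B(z,t)=\{(\mu',y')\mid e^{-t/6}\mu\le\mu'\le e^{t/6}\mu,\ \ y\le y'\le y+c_zt\mathbf 1\},$$

*then $T_i\le t$. Under Assumption 4, $c_z$ can be taken constant on compact subsets of $O$.*

**Proof:** Write $x^\partial(z)=r\mu$. There are $M\ge1$ and $\epsilon>0$ with $(Mr\mu,y+\epsilon\mathbf 1)\in\Psi$. Mixing this point, with weight $t/(3M)$, with $(r\mu,y)$ shows that $(e^{t/3}r\mu,y+c_zt\mathbf 1)\in\Psi$ for $c_z=\epsilon/(3M)$. By disposability, $(e^{t/2}r\mu',y')\in\Psi$ for $(\mu',y')\in\mathcal B(z,t)$. The other firm therefore uses inputs at most $e^{t/3+t/2}r\mu'\le e^tr\mu$, and it produces at least $y$. Hence $T_i\le t$.

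Since $\Psi$ is closed, $r$ is lower semicontinuous in $z$. It is positive on $O$, so $M$ and $\epsilon$ can be chosen locally uniformly there. ■

**Proof of Theorem 2:** (a) The producible outputs form a convex set, whose boundary is Lebesgue null. Hence almost every design value $z$ satisfies the conditions of Lemma A2 and is a Lebesgue point at which the design density is positive. The set $\mathcal B(z,t)$ has volume of order $t^{d-1}$ and lies within $O(t)$ of $z$. For some $c_z'>0$ and large $n$,

$$\mathrm{Prob}(T_i>\delta\mid Z_i=z)\le\exp\{-c_z'(n-1)\delta^d\}.\tag{A.5}$$

Dominated convergence gives $ES(\delta)\to0$. Take $\pi_0=\sqrt{ES(\delta)}$ and apply Markov's inequality. Continuity of $f$ at zero gives (3.4) and $\omega\le\sup_{w\le2\delta}|f(w)/f(0)-1|\to0$. Since $\Lambda=1$, it follows that $\gamma\to0$.

(b) Constants may now depend on the data-generating process. Condition (3.4) holds for large $n$. Inequality (A.5) holds uniformly on $Q$, so $\mathrm{Prob}(S(\delta)>0)\le n\exp(-cn^{2/3})$.

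On each subcube, use monomials in coordinates rescaled to the unit cube. Their population Gram matrix is at least $c\delta^{d-1}I$. Apply Bernstein's inequality to its entries and to $k$. Outside an event of probability at most $C\delta^{1-d}\exp(-cn\delta^{d-1})$, we obtain $k\ge cn$ and the same lower bound, with a smaller $c$, for all the empirical Gram matrices. Then $\Lambda\le C\delta^{1-d}$.

To bound $\omega$, define $\alpha_0(z),\dots,\alpha_{d-1}(z)$ recursively by

$$\sum_{\nu+h=s}\alpha_\nu(z)\,\partial_u^hf(0\mid z)=1\{s=0\},\qquad s=0,\dots,d-1.$$

Put $A_z(v)=1\{v\ge0\}\sum_\nu\alpha_\nu(z)v^\nu/\nu!$. The Stieltjes convolution of $u^h/h!$ with $1\{v\ge0\}v^\nu/\nu!$ is $w^{\nu+h}/(\nu+h)!$. Taylor's theorem therefore gives, uniformly on $Q$,

$$\int_{[0,w]}f(w-v\mid z)\,dA_z(v)=1+O(w^d).$$

The function $\alpha_\nu$ has $d-\nu$ continuous derivatives. Replace it on each subcube by its Taylor polynomial of degree $d-\nu-1$. This changes the integral by $O(\delta^{d-\nu}w^\nu)$. For $w\le(d+1)\delta$ and $z=Z_i$, the new integral has the form $[g_i(w)\otimes b_i]^Ta$. Hence $\omega\le C\delta^d=Cn^{-1/3}$.

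With $\pi_0=0$, we obtain

$$\gamma\le C\delta^d+C\sqrt{\frac{\log^3n}{n\delta^d}}\le Cn^{-1/3}\log^{3/2}n,\qquad\Lambda\gamma\le C\delta\log^{3/2}n\to0.$$

Also $\gamma=o((n\delta)^{-1/3})$. Apply Theorem 1 and average over the design. ■

**Proof of Theorem 3:** For the upper bound, take $m=2$, $\kappa=1$, $b_i=1$, $\pi_0=0$, and a small constant $\delta$. For $0\le w\le3\delta$ we have $g_i(w)=(e^{-w},(1-e^{-w})/\delta)^T$, so $\omega=0$. Thus $\gamma=O(n^{-1/3})$, and Theorem 1(b) applies once $c_1\le\delta/8$ and $C_1$ is large.

For the lower bound, let all firms produce $y=\mathbf 1$ and use only the first four inputs. Assume $\rho\le\log(5/4)$. Put $r=\lceil1/\rho\rceil$ and $M=\lfloor\sqrt{n/(2r)}\rfloor$. Then $M^2$ is of order $n\rho$, and it is large when $C_1$ is large.

*Step 1: a family of technologies.* Define *anchors*

$$A_j=(4^j,4^{-j},0,0),\qquad\tilde A_j=(0,0,4^j,4^{-j}),\qquad j=0,\dots,M.$$

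For each *cell* $s=(j,l)\in\{1,\dots,M\}^2$, put $P_s=\frac14(A_{j-1}+A_j+\tilde A_{l-1}+\tilde A_l)$. Given numbers $a_s\in[0,1]$, call the anchors and the points $e^{-\rho a_s}P_s$ *sites*. Let

$$\Psi=\big(\mathrm{conv}(\text{sites})+\mathbb R_+^p\big)\times[0,1]^q.$$

Write $\ell_t(u,v)=(4^{-t}u+4^tv)/2$. The linear form

$$H_s(x)=\tfrac45\big[\ell_{j-1/2}(x_1,x_2)+\ell_{l-1/2}(x_3,x_4)\big]$$

equals one at the four anchors of $s$ and exceeds two at all other anchors. Hence $H_s(P_{s'})\ge5/4$ for $s'\ne s$, and $H_s\ge1$ at every site except possibly $e^{-\rho a_s}P_s$. That site minimizes $H_s$ over $\Psi$, so it is a frontier point. Likewise, $\ell_j(x_1,x_2)+\ell_j(x_3,x_4)$ equals one at $A_j$ and $\tilde A_j$, exceeds two at the other anchors, and is at least one at every site. So the anchors are frontier points too.

Place $r$ firms on the ray through each $P_s$. Their share of the sample is $\zeta=rM^2/n\in[1/8,1/2]$. Spread the remaining firms as evenly as possible over the anchor rays, each of which receives at least $crM$ firms. This design does not depend on the $a_s$.

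*Step 2: the DEA errors.* Let $\bar u$ be the maximum, over anchor rays, of the second smallest inefficiency on the ray. Splitting each ray's firms into two halves gives

$$\mathrm{Prob}(\bar u>\rho x)\le4(M+1)e^{-cMx},\qquad E\bar u\le C\rho\,\frac{\log M}M.\tag{A.6}$$

A firm on an anchor ray has $T_i\le\bar u$. For a firm in cell $s$, let $u_i$ be the smallest inefficiency among the other firms of that cell. Then

$$\min(u_i,\rho a_s)\le T_i\le\min(u_i,\rho a_s+\bar u).\tag{A.7}$$

The upper bound uses either another firm of the cell or the average of the best firms on its four anchor rays. The lower bound holds because $H_s\ge\min(1,e^{u_i-\rho a_s})$ at all other observations, and hence on their hull. By (A.6) and (A.7), every model in the family belongs to $\mathcal M(n,\rho)$ when $M$ is large.

Define $S^0$ as in (2.3), with $T_i$ replaced by $\min(u_i,\rho a_s)$ in the cells and by zero on the anchor rays. Then $\int_0^\infty|S-S^0|\le\bar u$.

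*Step 3: priors.* Let $h=\lceil M^{2/3}\rceil$ and $\lambda=r\rho\in[1,2]$. Fix a smooth function $\chi\not\equiv0$ with compact support in $(0,1)$. For $\sigma\in\{-1,1\}^h$, put

$$\chi_\sigma(a)=\epsilon h^{-2}\sum_{l=1}^h\sigma_l\chi(2ha-l+1).$$

For a small absolute constant $\epsilon$, the function $1+\chi_\sigma''-\lambda\chi_\sigma'$ is a probability density on $[0,1]$ bounded below by $1/2$. Draw the $a_s$ independently from it.

By lack of memory, the excesses of the inefficiencies in a cell over their minimum are independent of that minimum. The data therefore carry information about $\sigma$ only through the iid observable variables $V_s=a_s-\min_{i\in s}U_i/\rho$. Since $(e^{-\lambda a}\chi_\sigma')'=e^{-\lambda a}(\chi_\sigma''-\lambda\chi_\sigma')$, their density at $v\le1$ is

$$\int_{\max(v,0)}^1\lambda e^{-\lambda(a-v)}da-\lambda\chi_\sigma'(v).$$

It is bounded away from zero on $[0,1/2]$. Changing one sign alters it by $O(\epsilon/h)$ on a subinterval of $[0,1/2]$ of length $1/(2h)$. The Kullback–Leibler divergence between the two laws of the data is thus at most $CM^2\epsilon^2h^{-3}\le C\epsilon^2$. For small $\epsilon$, their total variation distance is at most $1/2$.

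*Step 4: the risk.* For $x\in[0,1]$, $S^0(\rho x)$ is an average of $M^2$ iid variables with values in $[0,1]$ and with mean

$$s_\sigma(x)=\zeta e^{-(r-1)\rho x}\{1-x-\chi_\sigma'(x)+\lambda\chi_\sigma(x)\}.$$

Together with (A.6), this gives $E\int_0^1|S(\rho x)-s_\sigma(x)|\,dx\le C\log M/M$.

On the $l$th subinterval, $s_\sigma$ depends only on $\sigma_l$. For large $h$, its two versions are at $L^1$ distance at least $c\epsilon h^{-2}$. We now use Assouad's argument (see Tsybakov, 2009). For two sign vectors differing only at $l$, the expected $L^1$ losses of any estimator of $s_\sigma$ on that subinterval sum to at least this distance times one minus the total variation distance. Averaging over $\sigma$ and summing over $l$ gives an average risk of at least $c\epsilon/h$.

The Bayes risk for estimating $S$ is therefore at least $cM^{-2/3}-C\log M/M$, which exceeds $c_2(n\rho)^{-1/3}$ for large $M$. The maximum risk is no smaller. ■

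The last lemma extends the localization and Poisson approximation of KSW to moving points and to pairs of points.

**Lemma A3.** *Let Assumptions 1–2 hold with iid observations. For each regular $z$ there is a continuous distribution function $F_z$, with $F_z(0)=0$, which is the limit described in Section 4.2. Let $z_n\to z$ and $z_n'\to z'$, where $z$ and $z'$ are regular and $\|z_n-z_n'\|/\sqrt\tau\to\infty$. Given $Z_1=z_n$ and $Z_2=z_n'$, the pair $(T_1,T_2)/\tau$ converges in law to $F_z\otimes F_{z'}$.*

**Proof:** The inward normal at the frontier point of $z$ has positive input components and negative output components. Disposability gives the weak signs, and a zero component would put a segment of $\Psi$ in the tangent plane, contradicting positive curvature. The input ray thus crosses $\partial\Psi$ transversally, and $(z,u)$ is a local $C^2$ coordinate system.

Let $\xi_n$ be the frontier point of $z_n$, and let $e_n=(x^\partial(z_n),0)$. Let the columns of $E_n$ form orthonormal bases of the tangent spaces, chosen to converge. Write points as

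$$\xi_n+\sqrt\tau E_nw+\tau ve_n,\qquad(w,v)\in\mathbb R^{d-1}\times\mathbb R.$$

The Jacobian is asymptotically a positive multiple of $\tau^{(d+1)/2}=1/n$. On bounded sets, $\Psi$ becomes $\{v\ge\Gamma_n(w)\}$, where $\Gamma_n$ converges locally uniformly to a positive definite quadratic form $\Gamma$. On each bounded set, the sample therefore converges in total variation to a homogeneous Poisson process on $\{v\ge\Gamma(w)\}$.

Almost surely, the lower convex envelope of the Poisson points is finite near $w=0$. Let $V$ be its value at $0$, and let $\ell$ be a supporting affine function there. All but finitely many points satisfy $v-\ell(w)\ge c(1+\|w\|^2)$ for some $c>0$. Along a minimizing sequence of convex combinations, the contribution of these points vanishes. So $(0,V)$ is a convex combination of Poisson points on the graph of $\ell$. By general position there are exactly $d$ such points, and they determine $\ell$. Clearly $V>0$. Its law $F_z$ has no atoms, because almost surely no $d$ Poisson points span a hyperplane through a prescribed point.

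Given $\epsilon>0$, choose a ball $B$ about the origin whose interior contains the cap $\{\Gamma(w)\le v\le\ell(w)\}$ with probability at least $1-\epsilon$. Couple the sample and the Poisson process so that they agree on $B$ with probability tending to one. When the cap lies inside $B$, the convex set $\Psi\cap\{v\le\ell(w)\}$ contains the origin and misses $\partial B$ for large $n$, so it lies in $B$. Under the coupling, all observations then belong to the half-space $\{v\ge\ell(w)\}$.

In the original coordinates, the normal of this half-space converges to the normal of $\partial\Psi$. For large $n$ it has the same strict signs, so the half-space contains the estimated production set. Hence $e^{T_1}=1+\tau V$ with probability at least $1-\epsilon-o(1)$. The same argument applies to the full-sample estimator at a fixed point.

In the original coordinates, the balls attached to $z_n$ and $z_n'$ have diameter $O(\sqrt\tau)$. They are eventually disjoint, and neither of the two conditioned firms lies in the other's ball. The two Poisson limits are therefore independent. ■

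**Proof of Theorems 4(c) and 5:** Let $\mathcal R$ be the region of design values defining $W$. For Theorem 4(c), let $F$ be the average of $F_z$ under the law of $Z_1$ given $Z_1\in\mathcal R$. For Theorem 5, let $F=F_z$. In both cases $F$ is continuous and $F(0)=0$. With probability tending to one, $k\tau$ exceeds a positive power of $n$.

Given $Z_1,Z_2\in\mathcal R$, we have $\|Z_1-Z_2\|/\sqrt\tau\to\infty$ in probability. Lemma A3 then shows that $(T_1,T_2)/\tau$ converges conditionally to $F\otimes F$. For a fixed region this follows by dominated convergence. For a shrinking region it follows because the lemma allows arbitrary sequences. Apply Chebyshev's inequality to $k$ and to $kS(\tau s)$, and use monotonicity, to obtain

$$\sup_{s\ge0}|S(\tau s)-1+F(s)|\to0\quad\text{in probability.}\tag{A.8}$$

In the setting of Theorem 5, (A.8) implies $S(\delta)\to0$ in probability. Continuity of $f$ gives (3.4) and $\omega\to0$. So Theorem 1(a) applies with $\gamma\to0$, for some $\pi_0\to0$. In the setting of Theorem 4(c), Theorem 2 gives the same conclusion.

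For fixed $s>0$, the grid interval containing $\tau s$ has index $j$ of order $(k\tau)^{1/3}$. Hence $\varepsilon_j\to0$ and $t_{j+1}/t_j\to1$. By (3.5) and (A.8), $\hat S(\tau s)\to1-F(s)$ in probability. This is the first assertion of Theorem 5.

Choosing $s$ with $F(s)<\alpha/4$ shows that, with probability tending to one,

$$j_2\ge j_1\ge c(k\tau)^{1/3}>j_0.$$

In the setting of Theorem 2(b), $k\tau$ is of order $n^{(d-1)/(d+1)}$, so Theorem 4(a) yields (4.2).

Finally, $F(s)$ is uniformly continuous as a function of $\log s$, and $t_{j+2}/t_j\to1$ for $j=j_1,j_2$. By (4.1) and (A.8),

$$F(\underline t/\tau)\to\alpha/2,\qquad F(\bar t/\tau)\to1-\alpha/2\quad\text{in probability.}$$

With (A.8), this gives $\mathcal C\to1-\alpha$. At the fixed point of Theorem 5, $F(\tau^{-1}\log(\hat\theta(x,y)/\theta(x,y)))$ is asymptotically uniform by Lemma A3. Since $F$ is monotone, the coverage probability tends to $1-\alpha$. ■

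## References

Andersen, P., and Petersen, N.C. (1993), "A procedure for ranking efficient units in data envelopment analysis," *Management Science*, 39, 1261–1264.

Armstrong, T.B., Kolesár, M., and Plagborg-Møller, M. (2022), "Robust empirical Bayes confidence intervals," *Econometrica*, 90, 2567–2602.

Bădin, L., and Simar, L. (2009), "A bias-corrected nonparametric envelopment estimator of frontiers," *Econometric Theory*, 25, 1289–1318.

Baldin, N., and Reiß, M. (2016), "Unbiased estimation of the volume of a convex body," *Stochastic Processes and their Applications*, 126, 3716–3732.

Clarkson, K.L., and Shor, P.W. (1989), "Applications of random sampling in computational geometry, II," *Discrete and Computational Geometry*, 4, 387–421.

Devroye, L., and Wagner, T.J. (1979), "Distribution-free inequalities for the deleted and holdout error estimates," *IEEE Transactions on Information Theory*, 25, 202–207.

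Efron, B. (1965), "The convex hull of a random set of points," *Biometrika*, 52, 331–343.

Gijbels, I., Mammen, E., Park, B.U., and Simar, L. (1999), "On estimation of monotone and concave frontier functions," *Journal of the American Statistical Association*, 94, 220–228.

Groeneboom, P., and Jongbloed, G. (2003), "Density estimation in the uniform deconvolution model," *Statistica Neerlandica*, 57, 136–157.

Jeong, S.-O., and Park, B.U. (2006), "Large sample approximation of the distribution for convex-hull estimators of boundaries," *Scandinavian Journal of Statistics*, 33, 139–151.

Kneip, A., Simar, L., and Wilson, P.W. (2006), "Asymptotics and consistent bootstraps for DEA estimators in non-parametric frontier models," Bonn Econ Discussion Paper 12/2006. Published in *Econometric Theory*, 24 (2008), 1663–1697.

—— (2011), "A computationally efficient, consistent bootstrap for inference with non-parametric DEA estimators," *Computational Economics*, 38, 483–515.

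—— (2015), "When bias kills the variance: Central limit theorems for DEA and FDH efficiency scores," *Econometric Theory*, 31, 394–422.

Last, G., and Molchanov, I. (2022), "Poisson hulls," arXiv:2212.02150.

—— (2026), "Efron type identities for stopping sets and Poisson hulls," arXiv:2608.06038.

Nychka, D. (1988), "Bayesian confidence intervals for smoothing splines," *Journal of the American Statistical Association*, 83, 1134–1143.

Park, B.U., Jeong, S.-O., and Simar, L. (2010), "Asymptotic distribution of conical-hull estimators of directional edges," *Annals of Statistics*, 38, 1320–1340.

Reiß, M., and Selk, L. (2017), "Efficient estimation of functionals in nonparametric boundary models," *Bernoulli*, 23, 1022–1055.

Rogers, W.H., and Wagner, T.J. (1978), "A finite sample distribution-free performance bound for local discrimination rules," *Annals of Statistics*, 6, 506–514.

Simar, L., and Wilson, P.W. (2011), "Inference by the m out of n bootstrap in nonparametric frontier models," *Journal of Productivity Analysis*, 36, 33–53.

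—— (2026), "Nonparametric models of production: Efficiency estimation and statistical inference," LIDAM Discussion Paper ISBA 2026/02.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

van Es, B., Jongbloed, G., and van Zuijlen, M. (1998), "Isotonic inverse estimators for nonparametric deconvolution," *Annals of Statistics*, 26, 2395–2406.
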